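# Incentivized Exploration with Unobserved Types via Ellipsoid Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the private-type setting of Kalvit, Slivkins and Gur (2024), a principal announces a model and each agent takes the arm that is best for her type under that model. If types stay private, the principal never sees the features behind the rewards. We ask whether it can still learn when the distribution of types is also unknown. It can, for almost every model. For every type distribution, our policy has regret $\tilde O(\delta^{-(d+1)/4}\sqrt T)$ outside a set of models of prior mass $\delta$, and a warm-up makes it approximately incentive-compatible. No policy of this form can lower the exponent of $1/\delta$ below $(d-1)/4$. The exceptional models are rare but costly: the optimal Bayesian regret is $T^{1-\Theta(1/d)}$.

## 1. Introduction

A recommendation platform often does not know the preferences of the user it is advising. Kalvit, Slivkins and Gur (2024), henceforth KSG, resolve this with *semantics-consistent* policies. The platform selects a model of the world and describes it, and the user reads off her own best action. KSG show that users approximately prefer to comply once there is enough warm-up data.

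Compliance is useful only if the platform learns from it. With private types and bandit feedback, the platform sees the name of the chosen arm and its reward, but not its feature vector. For private types, KSG give regret bounds only in sleeping bandits, where the name determines the features. *What regret can a semantics-consistent policy achieve when the features are never seen?* There are three obstacles.

- **No regression.** Least squares needs the features, and a posterior needs at least their distribution.
- **No convexity.** As a function of the announced model, regret need not be continuous or quasi-convex.
- **Needles.** Regret can be constant outside a tiny neighborhood of the true model.

**Main contributions.** We consider i.i.d. types from an unknown distribution, any number of arms, and a $d$-dimensional model whose prior has bounded density. Our policy, *ellipsoid sampling*, uses only the rewards. For every type distribution, its regret is $\tilde O(\delta^{-(d+1)/4}\sqrt T)$ for all but a $\delta$ fraction of models, and $\tilde O(\sqrt T)$ for almost every model. To our knowledge, the best general bound previously available is of order $T^{(d+1)/(d+2)}$, by discretization.

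We also show that the exponent of $1/\delta$ must be at least $(d-1)/4$. This holds even if all agents share one type, chosen independently of the model. It also holds for exactly incentive-compatible policies with discrete messages.

The upper bound rests on two geometric facts. Every convex function has few needles, and an ellipsoid that nearly maximizes a volume-regularized average reward must lie close to the true model. The lower bound hides the model in a log-correlated Gaussian field.

**Additional results.** The optimal Bayesian regret, in the worst case over type distributions, is $T^{1-\Theta(1/d)}$. It is $\tilde O(\sqrt T)$ for $d=1$ and at least $T^{0.51}$ for every $d\ge4$. We also show that logarithmic spectral diversity of the warm-up data suffices for weak incentive-compatibility.

**Organization of the paper.** §2 defines the model. §3 presents the policy and its guarantees, §4 treats incentives, and §5 gives the lower bound. Proofs are in the appendices.

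### 1.1 Related work

Incentivized exploration originates with Kremer et al. (2014) and Che and Hörner (2018). Sellke (2023) and Schiffer and Sellke (2025) treat linear bandits with observed features. Immorlica et al. (2019) treat private types with deterministic rewards. Three other lines of work bear on our question.

- Hanna et al. (2022) is the closest. Their learner also broadcasts a model to greedy agents, and achieves $\tilde O(d\sqrt T)$ regret without seeing contexts if the context distribution is *known*. If it is unknown, each agent sends about $5d$ bits describing her context. We borrow their device of averaging the greedy action over contexts.
- Continuum-armed bandit algorithms (Kleinberg 2004, Bubeck et al. 2011) give the discretization rate above, and better rates under assumptions on the near-optimal sets. We make no such assumption. Lee and Valiant (2016) use ellipsoids to optimize star-convex functions, a class that does not contain our objective.
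- Feldman (2011) reweights a distribution to hide a target from a learner who sees only its own performance. His distribution depends on the target, whereas ours cannot.

Our covering argument adapts the cap coverings of Ewald et al. (1970) and Bárány and Larman (1988). The policy uses successive elimination (Even-Dar et al. 2006) and refits a sampling ellipsoid, as evolution strategies do (Hansen and Ostermeier 2001). The fact that a log-correlated field can absorb a logarithmic singularity comes from Gaussian multiplicative chaos (Kahane 1985).

## 2. Model: Incentivized Exploration with Unobserved Types

**Game protocol.** The model set $\mathcal U$ is the unit ball of $\mathbb R^d$. The true model $u^*$ is drawn from a prior $\mathcal P_0$ whose density, relative to the uniform distribution on $\mathcal U$, is at most $\Lambda$.

A type specifies, for each of $K$ arms, a feature vector $x_i\in\mathbb R^d$ and an intercept $c_i$, with $\|x_i\|+|c_i|\le1$. The reward of arm $i$ is $x_i\cdot u^*+c_i$ plus independent standard Gaussian noise. In each round $t=1,\dots,T$ of the main stage:

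1. An agent arrives, with a type drawn independently from an unknown distribution $\mathcal D$.
2. The principal announces a model $m_t\in\mathcal U$, based on its past observations.
3. The agent takes the arm $A_t$ maximizing $x_i\cdot m_t+c_i$, with ties broken by lowest index.
4. The principal observes $A_t$ and the reward.

We call such policies *semantics-consistent*.

**Remark 2.1.** KSG pass the model through a semantic map. A menu-consistent map yields the recommendation in step 3, up to ties, and their Voronoi maps yield it for the center of the cell. With zero intercepts, our setting is theirs in dimension $d$, with scalar noise. In general it is theirs in dimension $d+1$, with one known coordinate.

**Objectives.** Let $\mathrm{Reg}(u,\mathcal D)$ be the expected total shortfall in the main stage, relative to each agent's best arm, when $u^*=u$. The Bayesian regret is $\mathrm{BReg}(\mathcal D)=\mathbb E_{u\sim\mathcal P_0}\mathrm{Reg}(u,\mathcal D)$.

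**Incentives.** The main stage may follow $T_0$ warm-up rounds, whose features and intercepts are fixed in advance, known, and unrelated to $\mathcal D$. The *spectral diversity* $\lambda$ is the least eigenvalue of $\sum xx^\top$ over these rounds.

A policy is *$\tau$-weak-BIC* if, for every type sequence and round, almost surely no arm beats the recommended one by more than $\tau$ in expectation given the message. It is *BIC* (Bayesian incentive-compatible) if $\tau=0$. Agents do not see the warm-up data, so the expectation averages over it, as in the proof of KSG's Theorem 1.

**The learning problem.** Let $h(v)=\mathbb E_{\mathcal D}\max_i(x_i\cdot v+c_i)$. Let $L_m(v)$ be the expected reward of announcing $m$ when the true model is $v$. Then $h$ is convex, $L_m$ is affine, both are 1-Lipschitz, and
$$L_m\le h,\qquad L_m(m)=h(m).\tag{1}$$
Define the *gap* $F_u(m)=h(u)-L_m(u)$. Then
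$$\mathrm{Reg}(u,\mathcal D)=\mathbb E\sum_tF_u(m_t),\qquad 0\le F_u(m)\le2\min\{1,\|m-u\|\}.\tag{2}$$

**Other preliminaries.** We write $|S|$ for volume. The positive constants $c_d,C_d$ depend only on $d$ and may change between occurrences. The notation $\tilde O$ hides factors $C_d(\log T)^{O(d)}$. We assume $T\ge3$.

## 3. Ellipsoid Sampling: Main Results and Corollaries

**Our algorithm.** The inputs are a convex body $\Omega\subseteq\mathcal U$, an integer $J\le\log_2T$, and budgets $N_0,\dots,N_J\in[1,T]$. We take $\Omega=\mathcal U$ unless stated otherwise. Set
$$\epsilon_j=2^{-j},\qquad \eta=\frac{c_d}{\log T},\qquad \alpha=1000\eta,\qquad R=\frac d\eta,$$
$$H_j=9\Big(\frac{\sqrt d\,R}{\eta}\Big)^dN_j,\qquad n_j=\Big\lceil \frac{C_dH_j\log T}{\eta^2}\Big\rceil,\qquad v_0=\Big(\frac{\eta}{2T^2}\Big)^d.$$
Here $c_d$ is small enough that $\alpha\le1/2$ and $H_j^\alpha\le2$, and $C_d$ is large. Starting from $\Omega_0=\Omega$, phase $j=0,\dots,J$ has four steps.

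1. **Sample.** Draw $n_j$ candidates independently and uniformly from $\Omega_j$. If $j\ge1$, add the incumbent from the previous phase.
2. **Eliminate.** In each sweep, announce every remaining candidate once. A candidate's *deficit* is the largest empirical mean among remaining candidates minus its own. After sweep $k$, drop those with deficit above $\epsilon_j+2\,\mathrm{rad}_k$, where $\mathrm{rad}_k=4\sqrt{(\log T)/k}$. Stop once $\mathrm{rad}_k\le\eta\epsilon_j$. A candidate with zero deficit becomes the incumbent.
3. **Fit.** Let $\hat\phi(m)=(1-\text{deficit}/\epsilon_j)_+$, or $0$ if $m$ was dropped. For an ellipsoid $E\subset\mathbb R^d$, define
$$V(E)=\frac{|E|}{|\Omega_j|},\qquad \hat\Phi(E)=\frac{V(E)^{\alpha-1}}{n_j}\sum_{\text{drawn }m\in E}\hat\phi(m).$$
Among ellipsoids with $V\ge1/H_j$, choose $E_j$ maximizing $\hat\Phi$ to within $\eta$.
4. **Inflate.** Dilate $E_j$ by the factor $R$ about its center and intersect it with $\Omega$ to get $\Omega_{j+1}$. If this set has volume below $v_0|\Omega|$, keep $\Omega_j$ instead.

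After phase $J$, announce the incumbent until the horizon.

**Primitives.** For $u\in\Omega$, define the *good set*, the *core* and the *needle ratio*:
$$G_u(\epsilon)=\{m\in\Omega:F_u(m)\le\epsilon\},$$
$$Z_u(\epsilon)=\{z:\ u\pm z\in\Omega,\ \ h(u+z)+h(u-z)-2h(u)\le\epsilon\},$$
$$\kappa_u(\epsilon)=|G_u(2\epsilon)|\,/\,|Z_u(\epsilon)|\in(0,\infty].$$
The core is symmetric and convex. The good set need not be convex.

For example, take $d=1$ and three arms with means $(u-b)/2$, $(b-u)/2$ and $\epsilon$. If $u=b$, every announcement farther than $2\epsilon$ from $b$ earns zero, and $\kappa_u(\epsilon)$ is at least of order $1/\epsilon$. This needle is present only for models close to $b$.

**Theorem 1 (General guarantee).** *Fix $\mathcal D$ and $u\in\Omega$. Let $j^*$ be the first $j$ with $\kappa_u(\epsilon_j)>N_j$, or $J+1$ if there is none. Ellipsoid sampling satisfies*
$$\mathrm{Reg}(u,\mathcal D)\le C_d(\log T)^{2d+6}\sum_{j=0}^J2^jN_j+2^{1-j^*}T.$$

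**Theorem 2 (Needles are rare).** *For every $\mathcal D$, $\epsilon>0$ and $N\ge1$,*
$$|\{u\in\Omega:\kappa_u(\epsilon)>N\}|\le C_d\,N^{-2/(d+1)}(1+\log N)\,|\Omega|.$$

Each corollary below comes from a choice of budgets that does not depend on $\mathcal D$ or $K$.

### 3.1 Typical models

**Corollary 1 (all but a $\delta$ fraction).** *For each $\delta\in(0,1)$ there are budgets such that, for every $\mathcal D$, with probability at least $1-\delta$ over $u\sim\mathcal P_0$,*
$$\mathrm{Reg}(u,\mathcal D)=\tilde O\big((\Lambda/\delta)^{(d+1)/4}\sqrt T\big).$$

**Corollary 2 (almost every model).** *There are budgets depending only on $d$ and $T$ such that, for every $\mathcal D$ and almost every $u$, we have $\mathrm{Reg}(u,\mathcal D)=\tilde O(\sqrt T)$ for all sufficiently large $T$.*

### 3.2 Bayesian regret

**Corollary 3.** *There are budgets such that $\mathrm{BReg}(\mathcal D)=\tilde O(\Lambda\,T^{(d+1)/(d+3)})$ for every $\mathcal D$.*

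## 4. Ellipsoid Sampling: Incentives

Fix $\tau\in(0,1)$ and let $\rho=\tau/10$. Let $\hat u$ be the least-squares estimate from the warm-up, projected onto $\mathcal U$. We make three changes to the policy.

- Take $\Omega=\{m\in\mathcal U:\|m-\hat u\|\le2\rho\}$.
- Multiply the budgets by $\rho^{-d}$, capping them at $T$.
- In each round, independently with probability $1/T$, announce a uniform point of $\Omega$ and ignore the outcome.

**Corollary 4 (weak BIC).** *Suppose the prior density is also at least $1/\Lambda$, and $\lambda\ge C_d\tau^{-2}\log(\Lambda T/\tau)$. Then the modified policy is $\tau$-weak-BIC. Corollaries 1–3 hold for it, with the regret bounds multiplied by $C_d\tau^{-d}$.*

## 5. Limits of other semantics-consistent policies

A principal who knows $\mathcal D$ has regret $\tilde O(d\sqrt T)$ for every model (Hanna et al. 2022). Without that knowledge, exceptional models cannot be avoided.

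**Theorem 3 (Exceptional models are unavoidable).** *Let $d\ge2$ and let the prior be uniform.*

1. *Fix $\beta<(d-1)/4$. There is $C=C(d,\beta)$ such that the following holds eventually as $\delta\to0$, provided $T\ge\delta^{-C}$ and $T_0\le\delta^{-o(1)}$. For some $K$ polynomial in $1/\delta$, every semantics-consistent policy has a point mass $\mathcal D$ with*
$$\mathcal P_0\big[\mathrm{Reg}(u,\mathcal D)\ge\delta^{-\beta}\sqrt T\big]>\delta.$$
2. *Let $T\to\infty$ with $T_0\le T^{o(1)}$. For some $K$ polynomial in $T$, every semantics-consistent policy has a point mass $\mathcal D$ with*
$$\mathrm{BReg}(\mathcal D)\ge T^{\frac{7d+72}{7d+168}-o(1)}.$$

*Both statements also hold for every BIC policy with countably many messages and arbitrary menus.*

The theorem covers filtered posterior sampling with the menus of Remark 2.1, whatever prior over $\mathcal D$ it uses. The exponent in part 2 exceeds $0.51$ for $d\ge4$. Together with Corollary 3, it gives the rate $T^{1-\Theta(1/d)}$.

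**Remark 5.1 (what remains open).** The exponents of $1/\delta$ in our two bounds differ by $1/2$. We do not know whether Bayesian regret $\tilde O(\sqrt T)$ is possible for $d=2,3$. Our upper bounds need i.i.d. types, give weak rather than exact BIC, and do not address running time. The lower bound uses intercepts and a growing number of arms.

## Appendix A. Standard facts used in the proofs

**Fact 1 (Minkowski–Radon; John).** A convex body $S\subset\mathbb R^d$ with centroid $0$ satisfies $-S\subseteq dS$. A centrally symmetric convex body $Z$ contains an ellipsoid of volume at least $d^{-d/2}|Z|$.

**Fact 2 (Li et al. 2001).** Consider a class of $[0,1]$-valued functions of pseudo-dimension $D$, and let $\eta,q\in(0,1)$ and $H\ge2$. Let $\hat\pi$ be the empirical measure of at least $C\eta^{-2}H(D\log H+\log(1/q))$ independent draws from $\pi$, where $C$ is universal. With probability at least $1-q$, every $g$ in the class satisfies $|\hat\pi g-\pi g|\le\eta(\pi g+1/H)$.

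**Fact 3.** If $P(A)\ge1/2$, then $Q(A)\ge\frac14e^{-2\,\mathrm{KL}(P\|Q)}$. This follows from $\mathrm{KL}(P\|Q)\ge P(A)\log(1/Q(A))-\log2$.

For a convex body $W$ and $u\in W$, let $\mathrm{mac}_W(u)=|(W-u)\cap(u-W)|$ be the volume of the Macbeath region at $u$. The next estimate is classical (see Bárány and Larman 1988). We include a short derivation.

**Lemma 1.** *For $t>0$, $\ |\{u\in W:\mathrm{mac}_W(u)\le t|W|\}|\le C_d\,t^{2/(d+1)}|W|$.*

*Proof.* Normalize $|W|=1$, call the set $A$, and let $B$ be the centered ball of volume 1. We have $\mathrm{mac}_W(u)=(\mathbf 1_W*\mathbf 1_W)(2u)$, so $\int_W\mathrm{mac}_W=2^{-d}=\int_B\mathrm{mac}_B$.

Riesz's rearrangement inequality says that $\int_X\mathbf 1_W*\mathbf 1_W$ does not decrease when $X$ and $W$ are replaced by centered balls of the same volumes. Applied to $X=2(W\setminus A)$, it gives $\int_A\mathrm{mac}_W\ge\int_{A'}\mathrm{mac}_B$, where $A'$ is the outer shell of $B$ of volume $|A|$. At depth $y$ in the ball, $\mathrm{mac}_B\ge c_dy^{(d+1)/2}$. Hence $t|A|\ge c_d|A|^{(d+3)/2}$. ∎

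## Appendix B. Proof of Theorem 1

We fix $u$ and drop it from the notation.

### B.1 Main proof

**The clean event.** Given a candidate, its rewards are i.i.d. and sub-Gaussian with variance proxy 2. At most $T$ candidates are announced, each at most $T$ times. So with probability at least $1-2T^{-2}$, every empirical mean after sweep $k$ is within $\mathrm{rad}_k$ of its expectation.

In phase $j$, let $\pi$ be uniform on $\Omega_j$, and define on $\mathbb R^d$
$$\phi(m)=(1-F(m)/\epsilon_j)_+\,\mathbf 1\{m\in\Omega_j\}.$$
The classes $\{\mathbf 1_E\}$ and $\{\phi\mathbf 1_E\}$, indexed by ellipsoids, have pseudo-dimension $O(d^2)$. By Fact 2, with probability at least $1-T^{-2}$,
$$|\hat\pi g-\pi g|\le2\eta\min\{V(E),1\}\quad\text{for }g\in\{\mathbf 1_E,\phi\mathbf 1_E\}\text{ whenever }V(E)\ge1/H_j.\tag{3}$$
We assume all these events. Their failure contributes $O(1)$ to the regret.

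**The invariant.** We show by induction that every phase $j<j^*$ starts with
$$u+\eta Z(\epsilon_j)\subseteq\Omega_j,\qquad|\Omega_j|\le9R^d|G(2\epsilon_j)|.\tag{4}$$
This holds for $j=0$, since $G(2)=\Omega$. Assume it for some $j<j^*$.

By Fact 1, (4) and $\kappa(\epsilon_j)\le N_j$, the set $u+\eta Z(\epsilon_j)$ contains an ellipsoid $E^\circ$ with $V(E^\circ)\ge1/H_j$. Lemma 2 with $m=u$ gives $F\le6\eta\epsilon_j$ on $E^\circ$. By (3), some candidate lies in $E^\circ$. So the smallest gap $F_j^*$ among the candidates satisfies
$$F_j^*\le6\eta\epsilon_j.\tag{5}$$
If the phase is completed, Lemma 4 then gives $|\hat\phi-\phi|\le8\eta$ at every drawn candidate.

Write $\operatorname{avg}_E\phi$ for the mean of $\phi$ on $E$, and let
$$\Phi(E)=V(E)^{\alpha-1}\pi(\phi\mathbf 1_E)=V(E)^\alpha\operatorname{avg}_E\phi.$$
Since $V^{\alpha-1}\min\{V,1\}\le1$, (3) gives $|\hat\Phi-\Phi|\le2\eta+8\eta(1+2\eta)\le11\eta$ whenever $V\ge1/H_j$. Therefore
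$$\Phi(E_j)\ge\Phi(E)-23\eta\quad\text{whenever }V(E)\ge1/H_j.\tag{6}$$

*The fitted ellipsoid is small.* We have $\Phi(E^\circ)\ge H_j^{-\alpha}(1-6\eta)\ge(1-6\eta)/2$, so (6) gives $\Phi(E_j)\ge1/3$. Thus $V(E_j)^{1-\alpha}\le3\,\pi\phi\le3$. Since $\alpha\le1/2$, it follows that
$$V(E_j)^\alpha\le3,\qquad\operatorname{avg}_{E_j}\phi\ge1/9,\qquad|E_j|\le9|G(\epsilon_j)|.\tag{7}$$

*Its dilate contains the core.* Suppose some $v\in u+\eta Z(\epsilon_j)$ lies outside the $R$-dilate of $E_j$. For all $m\in\mathbb R^d$ and $p\in[m,v]$, we have $\phi(p)\ge\phi(m)-6\eta$. This is trivial if $\phi(m)=0$, and otherwise follows from Lemma 2 and the convexity of $\Omega_j$.

Lemma 3 now gives an ellipsoid $E'$ with $|E'|\ge2|E_j|$ and $\operatorname{avg}_{E'}\phi\ge\operatorname{avg}_{E_j}\phi-11\eta>0$. By (7),
$$\Phi(E')\ge2^\alpha\big(\Phi(E_j)-33\eta\big)\ge\Phi(E_j)+\tfrac{\log2}{3}\alpha-47\eta>\Phi(E_j)+23\eta,$$
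which contradicts (6).

*The update takes place.* By (2), $G(2\epsilon_j)\supseteq u+\frac{\epsilon_j}2(\Omega-u)$. Hence $|\eta Z(\epsilon_j)|\ge(\eta\epsilon_j/2)^d|\Omega|/N_j\ge v_0|\Omega|$, and step 4 accepts the new region. Together with (7) and $Z(\epsilon_{j+1})\subseteq Z(\epsilon_j)$, this proves (4) for $j+1$.

**Summing the regret.** By Lemma 4, the incumbent after phase $j$ has gap at most $F_j^*+2\eta\epsilon_j$, and it is a candidate in the next phase. If $j^*\ge1$, then (5) shows that $F_j^*\le10\eta\epsilon_{j^*-1}\le2^{1-j^*}$ for all $j\ge j^*$, and the same bound holds for the final incumbent. If $j^*=0$, the bound $2^{1-j^*}$ is trivial.

So in every phase $F_j^*\le\epsilon_j+2^{1-j^*}$. Charge $2^{1-j^*}$ to every round. By Lemma 4, the remaining regret of phase $j$ is $O(n_j\log T/(\eta^2\epsilon_j))$, which is at most $C_d(\log T)^{2d+6}2^jN_j$. ∎

### B.2 Auxiliary results

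**Lemma 2 (Moving toward the core).** *Let $F(m)\le\epsilon$ and $v\in u+\eta Z(\epsilon)$, with $\eta\le1/2$. Every $p\in[m,v]$ satisfies $F(p)\le F(m)+6\eta\epsilon$.*

*Proof.* Assume $p\ne m$, write $v=u+\eta z$, and let $g=L_p-L_m$. By (1), $g(m)\le0\le g(p)$. Since $g$ is affine, $g(v)\ge0$.

The function $h-L_m$ is nonnegative, and its values at $u\pm z$ sum to at most $\epsilon+2F(m)\le3\epsilon$. So $g(u+z)\le3\epsilon$. From $0\le g(v)=(1-\eta)g(u)+\eta g(u+z)$ we get $g(u)\ge-6\eta\epsilon$. Finally, $F(p)=F(m)-g(u)$. ∎

**Lemma 3 (Stretching an ellipsoid).** *Let $\phi:\mathbb R^d\to[0,1]$ be measurable, with $\phi(p)\ge\phi(m)-6\eta$ for all $m$ and all $p\in[m,v]$. Suppose $v$ lies outside the $R$-dilate of an ellipsoid $E$, where $R\ge5$. Then some ellipsoid $E'$ satisfies $|E'|\ge2|E|$ and $\operatorname{avg}_{E'}\phi\ge\operatorname{avg}_E\phi-6\eta-5d/R$.*

*Proof.* After an affine change of coordinates, $E$ is the unit ball and $v=R'e_1$ with $R'>R$. For $m\in E$, set
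$$\Psi(m)=m+\frac{1+m_1}{R'}(v-m)\in[m,v].$$
If $m$ is uniform on $E$, then $\mathbb E\,\phi(\Psi(m))\ge\operatorname{avg}_E\phi-6\eta$.

The affine map $\Psi_0(m)=m+(1+m_1)e_1$ doubles volume, its inverse is 1-Lipschitz, and $\Psi(m)-\Psi_0(m)=-(1+m_1)m/R'$. So on $E$, the map $\Psi_0^{-1}\Psi$ differs from the identity by a map of norm at most $2/R$ and Lipschitz constant at most $3/R$. It is therefore injective, has Jacobian at least $(1-3/R)^d$, and takes values in $(1+2/R)E$.

Let $E'=\Psi_0((1+2/R)E)$. The uniform distribution on $E'$ dominates the law of $\Psi(m)$ multiplied by $\big(\frac{1-3/R}{1+2/R}\big)^d\ge1-5d/R$. The claim follows. ∎

**Lemma 4 (Elimination).** *On the clean event, let $g(m)=F(m)-F_j^*$ for each candidate of phase $j$.*

1. *Dropped candidates have $F>\epsilon_j$.*
2. *The final deficit of a surviving candidate is within $2\eta\epsilon_j$ of $g(m)$.*
3. *The number of announcements of $m$, multiplied by $\epsilon_j+g(m)$, is $O(\log T/(\eta^2\epsilon_j))$.*

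*Proof.* A best candidate has deficit at most $2\,\mathrm{rad}_k$, so it is never dropped. Hence every deficit is within $2\,\mathrm{rad}_k$ of $g(m)$, which gives parts 1 and 2. Every candidate is announced $O(\log T/(\eta\epsilon_j)^2)$ times. One with $g(m)\ge2\epsilon_j$ is dropped once $\mathrm{rad}_k<g(m)/8$, that is, after $O(\log T/g(m)^2)$ announcements. This gives part 3. ∎

## Appendix C. Proof of Theorem 2

For $m\in\Omega$, define the section
$$S_m=\{v\in\Omega:h(v)-L_m(v)\le2\epsilon\}.$$
It is a convex body containing $m$, and by (2) its volume is bounded below uniformly in $m$. Note that $m\in G_u(2\epsilon)$ exactly when $u\in S_m$.

**A covering of all sections.** Let $S_m^-$ be $S_m$ shrunk by half about its centroid. Choose a maximal family $(m_i)$ for which the sets $S_{m_i}^-$ are disjoint. This family is finite. Put $a=4d+4$ and
$$W_i=\{v\in\Omega:h(v)-L_{m_i}(v)\le2a\epsilon\}.$$
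The function $h-L_{m_i}$ is convex and vanishes at $m_i$, so $m_i+(W_i-m_i)/a\subseteq S_{m_i}$. Therefore
$$\sum_i|W_i|\le(2a)^d|\Omega|.\tag{8}$$

We claim that every $S_m$ lies in some $W_i$. By maximality, there are $i$ and $p\in S_m^-\cap S_{m_i}^-$. Let $g=L_{m_i}-L_m$. By (1), $g\le2\epsilon$ on $S_m$ and $g(p)\ge-2\epsilon$.

Take $v\in S_m$ and $b=1/(2d+1)$. With the centroid of $S_m$ as origin, Fact 1 gives
$$(1+b)p-bv\in\Big(\frac{1+b}2+bd\Big)S_m=S_m.$$
Hence $(1+b)g(p)-bg(v)\le2\epsilon$, so $-g(v)\le2(4d+3)\epsilon$. Adding $h(v)-L_m(v)\le2\epsilon$ shows that $v\in W_i$.

**Bounding the needle ratio.** If $m\in G_u(2\epsilon)$, then $u$ and $m$ both lie in $S_m$, and hence in a common $W_i$. So $|G_u(2\epsilon)|\le\sum_{i:\,u\in W_i}|W_i|$.

If $u\pm z\in W_i$, subtracting $L_{m_i}$ from $h$ shows that $h(u+z)+h(u-z)-2h(u)\le4a\epsilon$. By convexity, $z/(4a)\in Z_u(\epsilon)$. So $|Z_u(\epsilon)|\ge(4a)^{-d}\,\mathrm{mac}_{W_i}(u)$ whenever $u\in W_i$. Thus
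$$\kappa_u(\epsilon)\le\sum_iY_i(u),\qquad Y_i(u)=\frac{(4a)^d|W_i|}{\mathrm{mac}_{W_i}(u)}\ \text{ on }W_i,\quad Y_i=0\ \text{ elsewhere}.$$

Lemma 1 gives $|\{Y_i>y\}|\le C_d\,y^{-2/(d+1)}|W_i|$. By Markov's inequality,
$$|\{\kappa_u(\epsilon)>N\}|\le\frac1N\sum_i\int\min\{Y_i,N\}\le\frac{C_d}N\Big(1+\int_1^Ny^{-2/(d+1)}dy\Big)\sum_i|W_i|.$$
The last integral is at most $N^{1-2/(d+1)}\log N$, and (8) completes the proof. ∎

## Appendix D. Proof of Theorem 3

### D.1 Main proof

Fix $\gamma>0$ such that $\nu:=d-1-2/\gamma^2>0$, and let $b=2+2\gamma\sqrt d$. All asymptotics are as $r\to0$, with $T_0\le r^{-o(1)}$. Let $\Delta\le r^b$, and suppose $T\Delta^2\ge r^{-c}$ for a fixed $c>0$. We prove that every semantics-consistent policy satisfies one of the following.

- **(a)** For some type, the models with regret at least $r^{o(1)}\Delta T$ have prior mass at least $c_dr^2$.
- **(b)** $T\Delta^2\ge r^{-\nu+o(1)}$, and some type has Bayesian regret at least $r^{-\nu+o(1)}/\Delta$.

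**The types.** Take $n\asymp r^{1-d}$ unit vectors $\theta_1,\dots,\theta_n$ in the nonnegative orthant, at pairwise distance at least $8r$. Let $s=1-r^2$ and $f_j(u)=\theta_j\cdot u/s-1$.

Given positive weights $w$, arm $0$ has mean $0$ and arm $j$ has mean $\mu_j=w_jf_j(u)$. This is a valid type if $\max_jw_j\le1/3$.

By Lemma 5, at most one $f_j(m)$ is nonnegative for each $m\in\mathcal U$. The arm chosen in response to $m$ therefore does not depend on $w$. So the policy acts as an ordinary bandit algorithm on $n+1$ arms, and this algorithm is defined for all $w$.

With $\varrho=1/(4\sqrt{T_0+1})=r^{o(1)}$, define
$$U_k=\{u\in\mathcal U:\theta_k\cdot u\ge1-r^2/2\},\qquad B_k=\{u:\|u-(1-2\varrho)\theta_k\|\le\varrho\}.$$
The caps $U_k$ are disjoint, and each has prior mass of order $r^{d+1}$. On $U_k$ we have $r^2/2\le f_k\le2r^2$, and every other $f_j$ is negative. The ball $B_k$ has prior mass $\varrho^d$, and on it every $f_j\le-\varrho/2$.

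**The random weights.** Let $I=\lceil r^{-2}\rceil$. Let $g=(g_1,\dots,g_I,g')$ be a standard Gaussian vector, with $g_i\in(\mathbb R^d)^{\otimes i}$ and $g'\in\mathbb R^n$. Define
$$\Gamma_j(g)=\sum_{i=1}^Ii^{-1/2}\langle g_i,\theta_j^{\otimes i}\rangle+g'_j.$$
Its variance is $\sigma^2=1+\sum_{i\le I}1/i=(2+o(1))\log(1/r)$. Set
$$w_j=a\,e^{\gamma\Gamma_j(g)},\qquad a=\tfrac12\Delta r^{-2}e^{-3\gamma\sigma}.$$
These weights are independent of the model. Let $P_u$ be the joint law of $g$ and the run of the policy under model $u$.

Call $g$ *regular for $k$* if $|\Gamma_k|\le3\sigma$ and $\max_j\Gamma_j\le\sigma\sqrt{2\log(9n)}$. This has probability at least $7/9$. For such $g$ and $u\in U_k$,
$$\Delta_-\le\mu_k\le\Delta,\qquad\max_jw_j\le r^{2\gamma(\sqrt d-\sqrt{d-1})-o(1)}\le\varrho/18,\tag{9}$$
where $\Delta_-=\frac14e^{-6\gamma\sigma}\Delta=r^{o(1)}\Delta$.

**Change of measure.** Let $\mathcal A_k$ be the event that $|\mu_k|\le\Delta$, that $\max_j|\mu_j|\le\varrho/6$, and that arm $k$ is chosen more than $\mu_k^{-2}$ times. It is determined by three objects:

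- the magnitudes $(|\mu_j|)_j$;
- the warm-up data;
- the run, stopped just before the $(\lfloor\mu_k^{-2}\rfloor+1)$-th reward of arm $k$ is revealed.

For $u\in U_k$ and $u'\in B_k$, we bound the divergence between the laws of these objects under $P_u$ and $P_{u'}$ by the chain rule.

By Lemma 6, $|\mu_j|=a\exp\big(\gamma\,\Gamma_j(g-\omega(u)/\gamma)\big)$ under $u$, and likewise under $u'$. So the magnitudes contribute at most
$$\frac{\|\omega(u)-\omega(u')\|^2}{2\gamma^2}\le(1+o(1))\frac{\log(1/r)}{\gamma^2}.$$
The warm-up contributes at most $T_0\|u-u'\|^2/2\le1/2$, because $\|u-u'\|\le4\varrho$. Given the magnitudes, the two bandit instances differ only in the sign of $\mu_k$. So the stopped run contributes at most $\mu_k^{-2}\cdot2\mu_k^2=2$.

Call $k$ *solved* if $P_u(\mathcal A_k)\ge1/2$ for some $u\in U_k$. By Fact 3,
$$P_{u'}(\mathcal A_k)\ge r^{2/\gamma^2+o(1)}\quad\text{for every solved }k\text{ and every }u'\in B_k.\tag{10}$$

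**Case 1: at least half the indices are unsolved.** Take an unsolved $k$ and $u\in U_k$. By (9) and $|f_j|\le3$, a regular $g$ satisfies the first two conditions of $\mathcal A_k$. So with probability at least $7/9-1/2>1/4$, the vector $g$ is regular and arm $k$ is chosen at most $\Delta_-^{-2}\le T/2$ times. On this event the shortfall is at least $\Delta_-T/2$.

With probability at least $1/8$ over $g$, this event has conditional probability at least $1/8$. For such $g$, the type is valid and the regret at $u$ is at least $\Delta_-T/16$. The unsolved caps have total mass at least $c_dr^2$, so Fubini's theorem gives (a).

**Case 2: at least half the indices are solved.** Draw $u$ from the prior, and let $Y$ count the indices $k$ for which $u\in B_k$ and $\mathcal A_k$ occurs. By (10),
$$\mathbb EY\ge\tfrac n2\,\varrho^d\,r^{2/\gamma^2+o(1)}=r^{-\nu+o(1)}.$$
Each counted arm is chosen more than $\Delta^{-2}$ times, so $Y\le T\Delta^2$.

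If $Y>0$, then arm $0$ is optimal and every $w_j\le(\varrho/6)/(\varrho/2)=1/3$, so the type is valid. Each counted arm costs at least $1/|\mu_k|\ge1/\Delta$, so the shortfall is at least $Y/\Delta$. Averaging over $g$ gives (b).

**Part 1.** We may assume $\beta>0$. Choose $\gamma$ and $c$ with $4\beta<c<\nu$. Let $r=C_d\sqrt\delta$, so that the mass in (a) exceeds $\delta$, and let $\Delta^2=r^{-c}/T$. Then $\Delta\le r^b$ once $T\ge r^{-c-2b}$. Since $c<\nu$, alternative (b) is impossible. Alternative (a) gives regret $r^{-c/2+o(1)}\sqrt T\ge\delta^{-\beta}\sqrt T$.

**Part 2.** Take $\gamma=4/\sqrt d$, so that $b=10$ and $\nu=7d/8-1$. Let $\Delta=r^{10}$, and define $r$ by $T=r^{-(\nu+22)}$. Either alternative gives Bayesian regret at least
$$r^{-(\nu+10)+o(1)}=T^{\frac{7d+72}{7d+168}-o(1)}.$$

**BIC policies.** Consider a round $t$ and a message $M$ that has positive probability under some model and some sequence of earlier types. Gaussian likelihoods are positive, so it also has positive probability under the prior. Fix one such sequence and put $m(t,M)=\mathbb E[u^*\mid M]\in\mathcal U$.

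This vector does not depend on the current type, which the principal does not see. So BIC forces the menu of $M$ to recommend, for every type, a best arm for $m(t,M)$. The policy is therefore semantics-consistent apart from tie-breaking.

There are only countably many vectors $m(t,M)$. An arbitrarily small change in $s$ ensures that no $f_j$ vanishes at any of them. Then no ties occur, and the proof above applies. ∎

### D.2 Auxiliary results

Write $\xi_j=\theta_j\cdot u/s$, so that $f_j(u)=\xi_j-1$.

**Lemma 5 (Separation).** *If $u\in\mathcal U$ and $\theta_k\cdot u\ge s$, then $1-|\xi_j|\ge\|\theta_j-\theta_k\|^2/4$ for all $j\ne k$.*

*Proof.* Let $\varphi=\|\theta_j-\theta_k\|\in[8r,\sqrt2]$. Every unit vector $\theta$ satisfies $1-\theta\cdot u\ge\|\theta-u\|^2/2$. So $\|u-\theta_k\|\le\sqrt2\,r$, and hence $\|u-\theta_j\|\ge3\varphi/4$. It follows that
$$s-\theta_j\cdot u\ge\tfrac9{32}\varphi^2-r^2\ge\varphi^2/4,$$
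and therefore $1-\xi_j\ge\varphi^2/4$. Also, $\theta_j\cdot\theta_k\ge0$ gives $1+\xi_j\ge1-\sqrt2\,r/s\ge1/2\ge\varphi^2/4$. ∎

**Lemma 6 (The field absorbs the model).** *For each $u\in U_k\cup B_k$, there is a vector $\omega(u)$ with $\Gamma_j(\omega(u))=-\log|f_j(u)|$ for all $j$. It satisfies $\|\omega(u)\|^2\le2\log(1/r)+C_d$ on $U_k$, and $\|\omega(u)\|^2=o(\log(1/r))$ on $B_k$.*

*Proof.* Set
$$\omega_i=i^{-1/2}(u/s)^{\otimes i},\qquad\omega'_j=-\log|1-\xi_j|-\sum_{i\le I}\xi_j^i/i.$$
The identity holds by construction. If $|\xi_j|<1$, then $\omega'_j$ is the tail of the logarithmic series, so
$$|\omega'_j|\le e^{-y_j}/y_j,\qquad y_j=I(1-|\xi_j|).\tag{11}$$

Let $u\in U_k$. Since $s^{-2i}\le1+O(i/I)$ for $i\le I$, we have $\sum_i\|\omega_i\|^2\le\log I+O(1)$. Next, $1\le\xi_k\le1/s$ and $\xi_k-1\asymp r^2$. So $-\log|1-\xi_k|$ and $\sum_{i\le I}\xi_k^i/i$ both equal $\log I+O(1)$, which gives $\omega'_k=O(1)$. For $j\ne k$, Lemma 5 gives $y_j\ge\|\theta_j-\theta_k\|^2/(4r^2)\ge16$. The $\theta_j$ are $8r$-separated, so (11) and a packing bound give $\sum_{j\ne k}(\omega'_j)^2\le C_d$.

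Let $u\in B_k$. Then $\|u/s\|\le1-\varrho/2$, so $\sum_i\|\omega_i\|^2\le\log(2/\varrho)=o(\log(1/r))$. Every $y_j\ge I\varrho/2=r^{-2+o(1)}$, so (11) gives $\sum_j(\omega'_j)^2=o(1)$. ∎

## Appendix E. Proofs of the corollaries

### E.1 Proof of Corollary 1

Let $N=(C_d\Lambda\delta^{-1}\log^2T)^{(d+1)/2}$. If $N>T$, the bound is trivial. Otherwise take every $N_j=N$ and $J=\lfloor\frac12\log_2(T/N)\rfloor$. By Theorem 2 and a union bound over $j$, we have $j^*=J+1$ with prior probability at least $1-\delta$. Theorem 1 then gives regret $\tilde O(\sqrt{NT})$. ∎

### E.2 Proof of Corollary 2

By Theorem 2, the sum over $j\ge0$ of the volumes of $\{u:\kappa_u(\epsilon_j)>A(j+1)^{d+1}\}$ tends to $0$ as $A\to\infty$. So for almost every $u$ there is a finite $A(u)$ with $\kappa_u(\epsilon_j)\le A(u)(j+1)^{d+1}$ for all $j$.

Take $N_j=\min\{T,(\log T)^{d+2}\}$ and $J=\lfloor\frac12\log_2T\rfloor$. Then $j^*=J+1$ for all large $T$, and Theorem 1 applies. ∎

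### E.3 Proof of Corollary 3

Take $J=\lfloor\frac12\log_2T\rfloor$ and $N_j=2^{-j}T^{(d+1)/(d+3)}$. The first term in Theorem 1 is $\tilde O(T^{(d+1)/(d+3)})$. By Theorem 2, the expectation of the second is at most
$$2\sqrt T+\tilde O(\Lambda T)\sum_{j\le J}2^{-j}N_j^{-2/(d+1)}.$$
Each summand is at most $T^{-2/(d+3)}$. ∎

### E.4 Proof of Corollary 4

Let $\mathcal B$ be the event $\|\hat u-u^*\|>\rho$. The least-squares error is Gaussian with covariance at most $\lambda^{-1}$ times the identity. So $\mathbb P[\mathcal B\mid u^*]\le q$ whenever $\lambda\ge C(d+\log(1/q))/\rho^2$, for a universal $C$.

**Incentives.** Fix a type sequence and a round. All densities below are relative to the uniform distribution on $\mathcal U$.

Every region $\Omega_j$ has volume at least $v_0\rho^d|\mathcal U|$. The message $m_t$ is one of at most $1+\sum_jn_j$ points, each drawn uniformly from such a region. So, given $u^*$ and the warm-up data, its density is at most $D=(T/\rho)^{C_d}$.

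On the other hand, the extra random rounds ensure that, for $q\le1/2$, the unconditional density of $m_t$ at $m\in\mathcal U$ is at least
$$\frac{\mathbb P[m\in\Omega]}T\ge\frac{(1-q)\,\mathbb P[\|u^*-m\|\le\rho]}T\ge\frac{(\rho/2)^d}{2\Lambda T}.$$
The assumption on $\lambda$ allows $q=\rho(\rho/2)^d/(2\Lambda TD)$. Then $\mathbb P[\mathcal B\mid m_t]\le\rho$ almost surely.

Off $\mathcal B$ we have $\|u^*-m_t\|\le3\rho$, and on $\mathcal B$ this distance is at most 2. Hence $\|\mathbb E[u^*\mid m_t]-m_t\|\le5\rho$. The recommended arm is optimal for $m_t$, and feature vectors differ by at most 2 in norm. So no deviation gains more than $10\rho=\tau$.

**Regret.** Off $\mathcal B$, the true model lies in $\Omega$. Restricting from $\mathcal U$ to $\Omega$ can only shrink the good set, and the new core contains $\rho$ times the old one. So the needle ratio grows by a factor of at most $\rho^{-d}$, which the new budgets cover. If a budget is capped at $T$, the claimed bound is trivial. The event $\mathcal B$ and the extra rounds add $O(1)$ to the regret. ∎
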